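# Order-Averaged LLM Judges: Correct Pairwise Preferences with Almost Arbitrary Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

A common remedy for position bias in LLM judges is to average over both display orders and then fit a Bradley–Terry–Luce (BTL) model. Under the order-effect model, averaging preserves the winner of every pair. We ask whether it preserves the leaderboard. For any position effect $b\neq0$, it does so for all score vectors exactly when the comparison design is a star or has product weights. On a given graph, the largest score gap that can be reversed between two items is $(D-2)_+\log\cosh b$, where $D$ is the length of the longest path joining them. For $N$ equally spaced scores in any fixed range, changing only how often pairs are compared produces all but a vanishing fraction of the $N!$ rankings. It can also put first any item outside the worst $\Theta(N^{2/3})$, and this exponent is sharp. Finally, when $b$ is unknown, the averaged probabilities always determine the ranking exactly when the graph has diameter at most two. They generically determine the scores and $|b|$ exactly when the graph has two cycles or one of length at most four.

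## 1 Introduction

An LLM judge may change its verdict when two responses trade places. Evaluators therefore often randomize the display order or average over both orders (Zheng et al., 2023; Wang et al., 2024), and pass the resulting win rates to a BTL fit.

Cai et al. (2026) take another route in DIAL, which keeps the order labels and estimates a position effect for each judge. Their Appendix B.2 establishes two facts about averaging. The better item of each pair still wins with probability above one half, but the averaged probabilities generically follow no BTL model. They also observe that the distortion is locally close to a rescaling of the scores.

These facts leave open whether the misspecification matters for the ranking. A small example shows that it can. Take $b=2$ and true scores $(2,\,1.9,\,1,\,0)$, and compare the pairs $\{1,3\}$, $\{3,4\}$ and $\{2,4\}$ equally often in both orders. With unlimited data, the fitted scores are approximately $(0.90,\,0.98,\,0.45,\,0)$, so the wrong item wins. We determine when this happens, how far it can go, and whether another estimator could avoid it.

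**Contributions.** (i) We characterize the designs that preserve the order of a given pair, and those that preserve every ranking (Theorem 3). We also find the exact largest reversible gap on every graph (Theorem 4). (ii) We show that any nonzero position effect makes almost every leaderboard attainable as $N$ grows, with a sharp $N^{2/3}$ threshold for possible winners (Theorem 5). (iii) We give necessary and sufficient graph conditions for recovering the ranking, and for generically recovering the parameters, without order labels (Theorems 6 and 7).

## 2 Related Work

**Position Bias and Order Averaging.** The order-effect BTL model goes back to Davidson and Beaver (1977). Cai et al. (2026) give a cycle criterion for identifying it when order labels are observed, and Xu et al. (2026) study the identification of other judge biases. Liu et al. (2026) show that omitting position attenuates fitted judge sensitivity even after swapping, and report a benchmark whose winner changes once position is modelled.

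**Misspecified BTL Fits.** When opponents are drawn independently, the BTL fit orders items by win rate (Rajkumar and Agarwal, 2014; Siththaranjan et al., 2024; Tang et al., 2025). The sufficiency of product weights in Theorem 3 is therefore known. Bertrand et al. (2023) and Tang et al. (2025) give transitive games that such ratings misorder. Gölz et al. (2025) obtain unbounded distortion for BTL mixtures under correlated pair sampling by accumulating errors along a chain, an idea we also use.

Those counterexamples choose the preference model and the design together. Our necessity result covers every remaining design at every $b\neq0$, and Theorem 5 fixes the judge and the scores in advance. Theorem 5 is similar in spirit to the agenda theorem of McKelvey (1976), although majority preferences here are transitive. Among our tools, Proposition 2 adapts the connectivity argument of Ford (1957) and the weighted least-squares geometry of Ben-Tal and Teboulle (1990). Theorem 7 uses a standard sign-change argument (Karlin, 1968).

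## 3 Order-averaged BTL fitting

### 3.1 Model and averaged link

There are $N\ge2$ items with latent scores $s\in\mathbb R^N$, defined up to a common shift. Write $\sigma(t)=(1+e^{-t})^{-1}$. A judge with position effect $b$ prefers $i$ to $j$ with probability $\sigma(s_i-s_j+ab)$, where $a=\pm1$ records the display order. The order-averaged probability is
$$
p^{\rm avg}_{ij}=\tfrac12\{\sigma(s_i-s_j+b)+\sigma(s_i-s_j-b)\}=:\sigma\{g_b(s_i-s_j)\}.
$$

**Lemma 1 (Averaged link).** *Let $c=\cosh b$. The function $g_b$ and its inverse $q_b$ are odd, increasing and real analytic, with*
$$
g_b(t)=\log\frac{e^t+c}{e^{-t}+c},\qquad q_b(\ell)=\frac\ell2+\operatorname{arsinh}\Big(c\sinh\frac\ell2\Big).
$$

*(i) If $b\ne0$, then $0<g_b'<1$, $g_b$ is strictly convex on $[0,\infty)$, and $t-g_b(t)$ increases to $\log c$. Near zero, $g_b(t)=\kappa t+\eta t^3+O(t^5)$ with $\kappa,\eta>0$.*

*(ii) If $|b'|>|b|$, then $q_{b'}'(\ell)/q_b'(\ell)$ exceeds one and is strictly decreasing in $|\ell|$.*

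Until Section 5, we fix $b\neq0$ and write $g=g_b$.

### 3.2 Attainable fits

A *design* is a symmetric array of sampling weights $w_{ij}\ge0$, $i\neq j$, whose support graph $\mathcal G$ is connected. For a candidate score vector $x$, define the antisymmetric residuals
$$
R_{ij}(x)=p^{\rm avg}_{ij}-\sigma(x_i-x_j).
$$
The *order-averaged fit* $\bar s=\bar s(w,s)$ minimizes the population BTL log loss. Up to a shift, it is the unique solution of
$$
\sum_{j\ne i}w_{ij}R_{ij}(x)=0,\qquad i=1,\dots,N. \tag{1}
$$
By the implicit function theorem, $\bar s$ is analytic in $s$ and continuous in $w$. The empirical BTL estimator converges to $\bar s$, so a strict reversal in $\bar s$ persists however many comparisons are collected. If $\mathcal G$ is a tree, then $\bar s_i-\bar s_j=g(s_i-s_j)$ on every edge.

Given $x$, draw an *arc* $i\to j$ when $R_{ij}(x)>0$, that is, when
$$
x_i-x_j<g(s_i-s_j). \tag{2}
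$$

**Proposition 2 (Residual paths).** *(i) If $x=\bar s(w,s)$, then from any item to any other there is a simple path in $\mathcal G$ along which all residuals are nonnegative.*

*(ii) If the arcs of $x$ form a strongly connected digraph, then $x=\bar s(w,s)$ for some design with all weights positive.*

## 4 Ranking consistency of comparison designs

### 4.1 Designs that preserve the ranking

A design *preserves the pair* $\{u,v\}$ if $\operatorname{sign}(\bar s_u-\bar s_v)=\operatorname{sign}(s_u-s_v)$ for every $s$.

**Theorem 3 (Rank-preserving designs).** *(i) A design preserves $\{u,v\}$ if and only if*
$$
w_{uk}w_{vl}=w_{ul}w_{vk}\quad\text{whenever $k,l$ lie in the same component of }\mathcal G-\{u,v\}. \tag{3}
$$
*If (3) fails, strict reversals of $u$ and $v$ occur arbitrarily close to every score vector with $s_u=s_v$.*

*(ii) A design preserves every pair if and only if $\mathcal G$ is a star, or $w_{ij}=\pi_i\pi_j$ for all $i\neq j$ and some positive $\pi_1,\dots,\pi_N$.*

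Round robins and evaluations against a single baseline are thus protected. Every design outside the two families in (ii) can select the wrong winner, because the pair in (i) may be taken to lead the field.

Condition (3) has an electrical reading. If the weights are conductances, a current sent from $u$ to $v$ must use only edges that touch $u$ or $v$.

### 4.2 The largest reversible gap

Let $d(u,v)$ and $D(u,v)$ be the numbers of edges in a shortest and a longest simple path between $u$ and $v$.

**Theorem 4 (Exact reversal bound).** *For every connected graph $\mathcal G$ and distinct items $u,v$,*
$$
\sup\{s_u-s_v:\ \bar s_u\le\bar s_v\}=\{D(u,v)-2\}_+\log\cosh b,
$$
*where the supremum is over all $s$ and all designs with support $\mathcal G$.*

On the complete graph the value is $(N-3)_+\log\cosh b$. Observing every pair therefore gives no protection unless the frequencies are also controlled.

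Theorems 3 and 4 extend to a pooled panel of judges with common scores. Suppose judge $k$ supplies a share $\omega_k>0$ of every pair and some $b_k\neq0$. Then $\cosh b$ is replaced by $\sum_k\omega_k\cosh b_k$ (Appendix B.3).

### 4.3 Attainable leaderboards

The extremal examples for Theorem 4 use widely spread scores. We now confine the scores to a fixed range $B>0$, which may be arbitrarily small:
$$
s_i=(i-\tfrac12)\delta,\qquad \delta=B/N. \tag{4}
$$
Item $n$ is then the $n$th worst. Call a strict ranking *attainable* if it is the ranking of $\bar s(w,s)$ for a design with all weights positive.

**Theorem 5 (Almost every leaderboard is attainable).** *Fix $b\ne0$ and $B>0$, and let $s$ be given by (4).*

*(i) The fraction of the $N!$ rankings that are attainable tends to one as $N\to\infty$.*

*(ii) There are constants $C_1,C_2>0$, depending only on $(b,B)$, with the following properties. If $n<C_1N^{2/3}$, no design gives item $n$ a maximal fitted score. If $n\ge C_2N^{2/3}$, some attainable ranking puts item $n$ first.*

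*(iii) For every $\varepsilon>0$ there is a constant $C=C(b,B,\varepsilon)$ such that the following holds for all large $N$. There is a set of at least $(1-\varepsilon)N$ items, every ordering of which is induced by some design on all $N$ items with $1\le w_{ij}\le C$.*

At $b=0$, only the true ranking is attainable. At $b\neq0$, every pair still has the correct majority winner and no verdict is altered, yet the comparison frequencies can decide almost the whole leaderboard. By part (iii), Kendall's $\tau$ can be brought near $-1$ with weights within a factor of uniform that does not grow with $N$. Human calibration that only rescales $\bar s$ can at most reverse the entire list, so it does not repair these errors in general.

## 5 Identification without order labels

Suppose only the probabilities $p^{\rm avg}_{ij}$ on the edges of a connected graph $\mathcal G$ are available, and $b$ is unknown. This happens when display order is randomized but not logged, or when only averaged win rates are released. Call $(s,b)$ and $(s',b')$ *equivalent* if they give the same probabilities on $\mathcal G$.

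**Theorem 6 (Irreducible ranking ambiguity).** *For fixed $b,b'$ and distinct items $u,v$,*
$$
\sup\{s_u-s_v:\ (s,b)\text{ is equivalent to some }(s',b')\text{ with }s'_u\le s'_v\}
=\{d(u,v)-2\}_+\Big|\log\frac{\cosh b}{\cosh b'}\Big|.
$$
*Consequently, the averaged probabilities determine the ranking at every $(s,b)$ if and only if $\mathcal G$ has diameter at most two.*

The shortest path thus governs what averaging loses, while the longest path governs what the BTL fit can lose. The extremal vectors in Theorem 6 may contain ties. At typical parameters, the departure from BTL itself carries information about $b$.

**Theorem 7 (Cycle criterion without order labels).** *The averaged probabilities on $\mathcal G$ determine $(s,|b|)$ at Lebesgue-almost every $(s,b)$ if and only if $\mathcal G$ contains a cycle of length three or four, or at least two distinct cycles.*

With order labels, one cycle of any length suffices if its signed order sum is nonzero (Cai et al., 2026). Without them, a single cycle of length five or more leaves an open set of parameters unidentified.

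## 6 Discussion

Balancing display order protects individual comparisons, but protecting the leaderboard also requires a condition on the design. When all pairs are observed, reweighting the likelihood to product form restores the correct population ranking. On graphs of diameter at least three, no treatment of the averaged probabilities works for all parameters, which supports retaining order labels as DIAL does.

Our results concern population fits under the order-effect model. The designs in Theorems 4 and 5 are adversarial, and the constants in Theorem 5 can be large when $|b|$ or $B$ is small. We have not measured how large the reversals are under deployed sampling schemes.

# Appendix

**Organization.**

| Appendix | Content |
|---|---|
| A | Proofs of Lemma 1 and Proposition 2, and a path inequality |
| B | Proofs of Theorems 3 and 4, and the extension to pooled panels |
| C | Proof of Theorem 5 |
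| D | Proofs of Theorems 6 and 7 |

**Notation.** A *circulation* is an antisymmetric edge function with zero net outflow at every vertex. Thus (1) says that $w_{ij}R_{ij}$ is a circulation. We write $\Gamma(t)=g(2t)-2g(t)$, which is positive for $t>0$ by strict convexity.

## A Supporting Results for Order Averaging

### A.1 Proof of Lemma 1

The identity $\sigma(t)=\{1+\tanh(t/2)\}/2$ gives
$$
\tfrac12\{\sigma(t+b)+\sigma(t-b)\}=\frac{e^t+c}{2(\cosh t+c)}, \tag{5}
$$
and the formula for $g_b$ follows. The equation $g_b(t)=\ell$ rearranges to $\sinh(t-\ell/2)=c\sinh(\ell/2)$, which gives $q_b$. Part (i) follows from these formulas and
$$
g_b'(t)=1-\frac{c^2-1}{1+c^2+2c\cosh t},
$$
with $\kappa=2/(1+c)$ and $\eta=c(c-1)/\{3(1+c)^3\}$.

For (ii), differentiation gives
$$
q_b'(\ell)=k\{\tanh^2(b)\operatorname{sech}^2(\ell/2)\},\qquad k(z)=\tfrac12\{1+(1-z)^{-1/2}\}.
$$
The ratio exceeds one because $k$ is increasing. The Taylor coefficients $k_j$ of $k$ are positive, and $e(z)=zk'(z)/k(z)$ is the mean of the distribution proportional to $k_jz^j$. Hence $e$ is strictly increasing on $[0,1)$. For $\tau'>\tau$, the derivative of $\log\{k(\tau'y)/k(\tau y)\}$ in $\log y$ is $e(\tau'y)-e(\tau y)>0$. Since $y=\operatorname{sech}^2(\ell/2)$ decreases in $|\ell|$, the claim follows. ∎

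### A.2 Proof of Proposition 2

For (i), let $A$ be the set reachable from a given item along edges with nonnegative residual. Summing (1) over $A$ gives $\sum_{i\in A,j\notin A}w_{ij}R_{ij}=0$. Every edge leaving $A$ has negative residual, so there is no such edge. By connectivity, $A$ contains every item.

For (ii), choose a directed cycle through each arc and add the unit flows on these cycles. The result is a circulation $f$ that is positive on every arc. Set $w_{ij}=w_{ji}=f_{ij}/R_{ij}$ for each arc $i\to j$, and give weight one to pairs with zero residual. Then (1) holds. ∎

### A.3 A path inequality

**Lemma A.1 (Reversal along a path).** *Let $\phi$ be an odd increasing bijection of $\mathbb R$. Suppose $h(t)=t-\phi(t)$ is monotone and $|h(t)|\to H<\infty$ as $t\to\infty$. Then, for $m\geq1$,*
$$
\sup\Big\{\sum_{r=1}^mt_r:\ \sum_{r=1}^m\phi(t_r)\le0\Big\}=(m-2)_+H.
$$
*For $m\ge3$, the supremum is approached with $\sum_r\phi(t_r)<0$.*

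*Proof.* For the upper bound, suppose $\sum t_r>0\ge\sum\phi(t_r)$. Then both signs occur among the $t_r$, so $m\ge2$. Also $\sum t_r\le\sum h(t_r)$ and $|h|\le H$. If at most $m-2$ of the $h(t_r)$ are positive, we are done.

Otherwise $m-1$ of the $t_r$ share a sign, and the remaining one, $t_*$, has the opposite sign. Moreover, $t_*$ has the largest absolute value. This follows from $\sum\phi(t_r)\le0$ if $t_*<0$, and from $\sum t_r>0$ if $t_*>0$. Since $h$ is odd and monotone, $h(t_*)$ cancels at least one positive term, leaving at most $(m-2)H$.

For the lower bound, $t=0$ handles $m\le2$. For $m\ge3$, take $m-1$ entries with $\phi(t_r)=y$ and one with $\phi(t_r)=-(m-1)y-\epsilon$. Send $y\to\infty$ if $h$ is nondecreasing, and $y\to-\infty$ otherwise. Then $\sum t_r=-\epsilon+\sum h(t_r)\to(m-2)H-\epsilon$. ∎

## B Supporting Theory for Ranking Consistency

### B.1 Proof of Theorem 3

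**Part 1: Sufficiency of (3).** Let $x=\bar s$. Suppose $s_u\ge s_v$ and $x_u\le x_v$, with at least one inequality strict. Then $R_{uv}>0$, and $R_{uk}>R_{vk}$ for every $k\ne u,v$.

On each component $A$ of $\mathcal G-\{u,v\}$, condition (3) and connectivity give $w_{uk}=\alpha_Am_k$ and $w_{vk}=\beta_Am_k$. Here $(m_k)_{k\in A}$ is nonnegative and nonzero, and $\alpha_A,\beta_A\ge0$ are not both zero. Put
$$
U_A=\sum_{k\in A}m_kR_{uk},\qquad V_A=\sum_{k\in A}m_kR_{vk},
$$
so that $U_A>V_A$. Summing (1) over $A$ gives $\alpha_AU_A+\beta_AV_A=0$. Equation (1) at $u$ therefore reads
$$
0=w_{uv}R_{uv}+\sum_A\frac{\alpha_A\beta_A}{\alpha_A+\beta_A}(U_A-V_A).
$$
Since $u$ and $v$ are connected, either $w_{uv}>0$ or some $\alpha_A\beta_A>0$. The right side is then positive, a contradiction. Exchanging $u$ and $v$ shows that the pair is preserved.

**Part 2: Necessity of (3).** Let $L$ be the Laplacian with weights $w$. Take $s=\epsilon y$ with $y_u=y_v=0$, and let $z$ solve
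$$
(Lz)_i=\eta\sum_jw_{ij}(y_i-y_j)^3.
$$
A solution exists because the right sides sum to zero. At $x=\kappa\epsilon y+\epsilon^3z$, Lemma 1 gives
$$
R_{ij}(x)=\tfrac14\epsilon^3\{\eta(y_i-y_j)^3-(z_i-z_j)\}+O(\epsilon^5).
$$
Thus $x$ solves (1) up to $O(\epsilon^5)$. The Jacobian of (1) at the origin is $-L/4$, which is invertible modulo shifts, so $\bar s=x+O(\epsilon^5)$. If $\varphi$ solves $L\varphi=e_u-e_v$, then $z_u-z_v=\varphi^\top Lz$, and hence
$$
\bar s_u-\bar s_v=\eta\epsilon^3\sum_{i<j}w_{ij}(\varphi_i-\varphi_j)(y_i-y_j)^3+O(\epsilon^5). \tag{6}
$$

Suppose $\bar s_u-\bar s_v$ vanishes on the whole hyperplane $\{s_u=s_v\}$. Then the sum in (6) is the zero polynomial. For distinct $k,l\notin\{u,v\}$, its coefficient of $y_k^2y_l$ is $-3w_{kl}(\varphi_k-\varphi_l)$. So $\varphi$ takes a constant value $\varphi_A$ on each component $A$. For $k\in A$, the equation $(L\varphi)_k=0$ becomes
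$$
w_{uk}(\varphi_A-\varphi_u)+w_{vk}(\varphi_A-\varphi_v)=0.
$$
The two coefficients are not both zero, because $\varphi_u-\varphi_v=\varphi^\top L\varphi>0$. This proves (3).

If (3) fails, $\bar s_u-\bar s_v$ is therefore a nonzero analytic function on the hyperplane, and is nonzero on a dense subset of it. At any point of that subset, slightly raising the true score of the lower-fitted item gives a strict reversal.

**Part 3: All pairs.** Stars and product designs satisfy (3) for every pair. For $N\le3$, every design is of one of these two forms.

Now let $N\ge4$, let (3) hold for all pairs, and suppose $\mathcal G$ is not a star. Then $\mathcal G$ contains a path $i,j,k,l$ on four distinct vertices. Apply (3) to the pair $\{i,l\}$ with the edge $jk$, and to the pair $\{k,l\}$ with the edge $ij$. This gives
$$
w_{ij}w_{kl}=w_{ik}w_{jl}=w_{il}w_{jk}>0. \tag{7}
$$
So every four-vertex path spans a clique. A vertex adjacent to one member of a clique of size at least four is then adjacent to all its members. By connectivity, $\mathcal G$ is complete, and (7) holds for all quadruples.

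By (7), $\pi_i^2:=w_{ij}w_{ik}/w_{jk}$ does not depend on the choice of distinct $j,k\neq i$. Using the same third index for $i$ and $j$ gives $\pi_i^2\pi_j^2=w_{ij}^2$. ∎

### B.2 Proof of Theorem 4

Let $x=\bar s$ satisfy $x_u\le x_v$. Take the path from $v$ to $u$ given by Proposition 2(i) and reverse it. This gives a simple path $u=i_0,\dots,i_m=v$ with nonpositive residuals. With $t_r=s_{i_{r-1}}-s_{i_r}$,
$$
\sum_rg(t_r)\le x_u-x_v\le0,\qquad \sum_rt_r=s_u-s_v.
$$
Lemma A.1 with $\phi=g$ and $m\le D(u,v)$ proves the upper bound.

If $D(u,v)\le2$, the bound is attained at $s=0$. Otherwise, extend a longest path to a spanning tree. Choose the score increments along the path as in Lemma A.1, with $\sum g(t_r)<0$. The fit on this tree has $\bar s_u<\bar s_v$. By continuity, this persists when the other edges of $\mathcal G$ receive small positive weights. ∎

### B.3 Pooled panels

By (5), the pooled log-odds are $g(t)=\log\{(e^t+\bar c)/(e^{-t}+\bar c)\}$. Here $\bar c=\bar c(t)$ is the average of the $c_k=\cosh b_k$ with weights proportional to $\omega_k/(\cosh t+c_k)$.

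For $t'>t\ge0$, the ratio of the weights at $t'$ to those at $t$ is increasing in $c_k$. So $\bar c$ is nondecreasing on $[0,\infty)$, with limit $\sum_k\omega_kc_k$. It follows that
$$
t-g(t)=\log\frac{1+\bar ce^t}{\bar c+e^t}
$$
increases to $\log\sum_k\omega_kc_k>0$, and the proof of Theorem 4 applies.

This limit also shows that the odd, increasing, analytic function $g$ is nonlinear. Let its first nonlinear Taylor term have degree $m\ge3$. The proof of Theorem 3 applies with cubes replaced by $m$th powers and $y_k^2y_l$ replaced by $y_k^{m-1}y_l$. ∎

## C Attainable Leaderboards

We represent an item by its point $(s_i,x_i)$. Extending (2) to the plane, write $(t,y)\to(t',y')$ when $y-y'<g(t-t')$. This is an open condition on the two points.

**Lemma C.1 (Open regions are strongly connected).** *Any two points of a connected open set $\mathcal O\subset\mathbb R^2$ are joined by a finite directed path with all vertices in $\mathcal O$.*

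*Proof.* For $P=(t,y)\in\mathcal O$ and small $a>0$, the points
$$
P_1=\big(t-2a,\ y-g(2a)+\Gamma(a)/3\big),\qquad P_2=\big(t-a,\ y-g(a)-\Gamma(a)/3\big)
$$
lie in $\mathcal O$. We have $P\to P_1\to P_2\to P$, each inequality holding with slack $\Gamma(a)/3>0$. Every $P'$ near $P$ also satisfies $P'\to P_1$ and $P_2\to P'$, so $P$ and $P'$ reach each other. The classes of mutual reachability are therefore open, and connectedness leaves only one class. ∎

### C.1 Proof of Theorem 5(i)

Draw a ranking uniformly and list its items from first to last. By Proposition 2(ii), it suffices to construct, with high probability, a vector $x$ that strictly decreases along the list and whose arcs are strongly connected.

**Step 1: The top of the list.** Call an item a *record* if its true score is below those of all items listed before it. Let $u,l,k$ be the first three records, so that $u$ heads the list. Each record is uniform among the items below the previous one. Hence $(s_u,s_l,s_k)$ converges in law to $B(U_1,U_1U_2,U_1U_2U_3)$, with independent uniform $U_i$.

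Given $\alpha>0$, we can therefore fix $a\in(0,B/2)$ so that, for all large $N$, with probability at least $1-\alpha$ these records exist and
$$
s_k\ge a,\qquad s_l-s_k\ge a.
$$
Put $\epsilon=\min\{1,a,\Gamma(a)\}/10$, and let $j$ be the first listed item with $s_j\le\epsilon$. It is a record listed after $k$, and it lies in the first third of the list with probability tending to one. Set
$$
x_u=g(s_u),\quad x_l=g(s_k)+g(s_l-s_k)+4\epsilon,\quad x_k=g(s_k)+3\epsilon,\quad x_j=2\epsilon.
$$
Convexity gives $g(s_l)-g(s_k)-g(s_l-s_k)\ge\Gamma(a)\ge10\epsilon$. Thus $x_l\le g(s_l)-6\epsilon$, and $x_u>x_l>x_k>x_j>0$. Since $g$ is increasing and $1$-Lipschitz, (2) gives
$$
u\to j\to k\to l\to(t,-\epsilon)\qquad\text{for every }t\in[0,2\epsilon]. \tag{8}
$$

Every other item listed before $j$ has a larger true score than the next listed member of $\{l,k,j\}$. Give these items fitted values slightly above that member's, respecting the list. Each then has an arc to that member.

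Finally, every item with $x_i<0$ has an arc to $u$, because $x_i-x_u<-g(s_u)\le g(s_i-s_u)$.

**Step 2: The bottom of the list.** The reflection $(t,y)\mapsto(B-t,-1-y)$ preserves the score set (4) and reverses both the list and all arcs. Apply Step 1 after this reflection. Except with probability $\alpha+o(1)$, this assigns values below $-1$ to a final segment contained in the last third of the list.

Let $z$ be the last item. It has an arc to every item with $x_i>-1$. Any point $(t,-1+\epsilon)$ with $t\in[B-2\epsilon,B]$ reaches every item of the final segment, including $z$.

**Step 3: The middle.** By Lemma C.1, there is a directed path from $(\epsilon,-\epsilon)$ to $(B-\epsilon,-1+\epsilon)$ in $(0,B)\times(-1,0)$. Perturb its interior points so that all $T$ of its points have distinct heights. Choose $\epsilon'\in(0,\epsilon)$ so that its arcs survive changes of at most $\epsilon'$ in the first coordinates. The path and $\epsilon'$ depend on neither $N$ nor the ranking.

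Split the middle third of the list into $T$ consecutive segments of nearly equal length. With probability tending to one, for every $r$ the $r$th segment contains an item whose score is within $\epsilon'$ of the first coordinate of the $r$th highest path point. Give that item the height of that point. Give all unassigned items values in $(-1,0)$ so that $x$ strictly decreases along the list.

**Step 4: Connectivity.** Every item reaches $u$. Indeed, items with negative fitted value have an arc to $u$, and the initial segment reaches such an item by (8). Symmetrically, $z$ reaches every item. The path (8), the middle path and the reflection of (8) lead from $u$ to $z$. So the digraph is strongly connected.

The construction fails with probability at most $2\alpha+o(1)$, and $\alpha$ is arbitrary. ∎

### C.2 Proof of Theorem 5(ii)

By Lemma 1, there are constants $A_0,a_0>0$, depending only on $(b,B)$, such that for $t\in[0,B]$,
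$$
0\le g(t)-\kappa t\le A_0t^3,\qquad \Gamma(t)\ge a_0t^3.
$$

**Items that cannot win.** Suppose $x=\bar s$ is maximal at item $n$. If $2n>N$, then $n>N^{2/3}/2$. Otherwise, follow a simple path with nonnegative residuals from $n$ to $N$, and stop at the first item $l\ge2n$.

The stopped path $i_0,i_1,\dots$ has fewer than $2n$ steps. Each step to a lower true score has size at most $2n\delta$, and $g(t)\le\kappa t$ for $t\le0$. Hence
$$
0\le x_n-x_l\le\sum_r g(s_{i_{r-1}}-s_{i_r})\le-\kappa n\delta+2nA_0(2n\delta)^3.
$$
This gives $n^3\ge\kappa N^2/(16A_0B^2)$, which proves the first claim.

**Items that can win.** We build a spanning tree whose fit is uniquely maximal at $n$. On a tree, moving along an edge from $i$ to $i'$ changes the fit by $g\{(i'-i)\delta\}$.

For $24\le m\le N$, put $a=\lfloor m/6\rfloor$. *Stage $m$* is the path starting at item $m$ that concatenates the three-edge pieces
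$$
m-r,\quad m-r-2a,\quad m-r-a,\quad m-r-1\qquad(r=0,\dots,a-2).
$$
It is a simple path with vertices in $(m/2,m]$. Each piece descends once and then climbs twice, changing the fit by
$$
-g(2a\delta)+g(a\delta)+g\{(a-1)\delta\}\le-\Gamma(a\delta).
$$
So all later vertices of the stage have fitted value below $x_m$. The total drop is at least $(a-1)a_0(a\delta)^3\ge a_1m^4\delta^3$, for a constant $a_1>0$. Choose $C_2\ge24$ with $a_1C_2^3B^2>2$. Whenever $m\ge C_2N^{2/3}$, the drop then exceeds $2m\delta$.

Run the stages $m=n,2n,4n,\dots$ while $m\le N$. They use disjoint sets of items. Join the end of stage $m$ to the start of stage $2m$. This edge raises the fit by less than $2m\delta$, so $x_{2m}<x_m$.

In the last stage, $2m>N$, so its final vertex has fitted value below $x_n-B$. Attach every unused item to that vertex as a leaf. All items other than $n$ now have fitted value below $x_n$.

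It remains to obtain a strict ranking and positive weights. Give the other pairs small positive weights, which keeps $n$ the unique maximizer by continuity. The fit $x$ then has nonnegative residual paths between all items.

Perturb $x$ as follows. Since $w_{ij}R_{ij}$ is a circulation, every arc lies on a directed cycle, so residuals between distinct strong components vanish. Fix one item $i$ in one component and an item $j$ in another. Three items with distinct scores cannot have all three residuals zero, because $g$ is strictly superadditive on $(0,\infty)$. So there are at most two components.

If there is one, the arcs are strongly connected. If there are two, one of them contains distinct items $i,i'$. Slightly lower $x_i$ and slightly raise $x_{i'}$. This keeps all existing arcs and creates $i\to j\to i'$ for $j$ in the other component, so the arcs become strongly connected. A further small perturbation breaks all ties, and Proposition 2(ii) gives an attainable ranking headed by $n$. ∎

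### C.3 Proof of Theorem 5(iii)

By Lemma C.1, there is a directed cycle $P_1\to\dots\to P_T\to P_1$ in $(0,B)\times\mathbb R$ containing a *high* point above height $B+2$ and a *low* point below height $-B-2$. After a perturbation, its points have distinct first coordinates.

Fix a small $\alpha\in(0,\varepsilon/T]$ and put $m=\lfloor\alpha N\rfloor$. For each $P_r$, form a block of the $m$ items with scores nearest to its first coordinate, and give them its height as fitted value. For small $\alpha$ and large $N$, the blocks are disjoint. Give the remaining *free* items distinct fitted values in $(-1,1)$, in any desired order.

Call an ordered pair *strong* if it goes from a block to the next block, from a free item to the high block, or from the low block to a free item. For small $\alpha$, (2) holds with a fixed positive slack on all strong pairs. All logits are bounded, so $R_{ij}\ge\rho_0>0$ on these pairs, with $\rho_0$ independent of $N$ and of the desired order.

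For every arc $i\to j$, send $R_{ij}\le1$ units of flow back from $j$ to $i$ along strong pairs. The flow leaves $j$ for a block, passes through at most $T$ consecutive distinct blocks, and enters $i$. Split it equally over all choices of one item from each of those blocks.

Let $f$ be the total of these flows. A strong pair carries at most $N/m$ as a first step, at most $N/m$ as a last step, and at most $N^2/m^2$ as an intermediate step. Thus $f$ is bounded independently of $N$.

By construction, the flow $R+f$ is a circulation. Set $w_{ij}=w_{ji}=1+f_{ij}/R_{ij}$ on strong pairs, and $w_{ij}=1$ elsewhere. Then (1) holds and
$$
1\le w_{ij}\le1+(2N/m+N^2/m^2)/\rho_0,
$$
which is bounded in $N$. ∎

## D Identification without Order Labels

Put $\phi=q_{b'}\circ g_b$. Then $(s,b)$ and $(s',b')$ are equivalent exactly when
$$
s'_i-s'_j=\phi(s_i-s_j)\quad\text{on every edge of }\mathcal G. \tag{9}
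$$
We have $\phi'(t)=q_{b'}'(\ell)/q_b'(\ell)$ at $\ell=g_b(t)$. By Lemma 1, $\phi$ satisfies the assumptions of Lemma A.1 with $H=|\log(\cosh b/\cosh b')|$. If $|b'|\ne|b|$, then $\phi'(t)$ is a strictly monotone function of $|t|$.

### D.1 Proof of Theorem 6

For the upper bound, apply (9) and Lemma A.1 along a shortest path from $u$ to $v$.

For the lower bound, take any $t_1,\dots,t_{d(u,v)}$ with $\sum\phi(t_r)\le0$, and set all later $t_r$ to zero. Define
$$
s_i=-\sum_{r\le d(u,i)}t_r,\qquad s_i'=-\sum_{r\le d(u,i)}\phi(t_r).
$$
The distances from $u$ to the two ends of an edge differ by at most one, so (9) holds. Moreover, $s_u-s_v=\sum t_r$ and $s'_u-s'_v=\sum\phi(t_r)\le0$. Lemma A.1 gives the stated supremum.

If the diameter is at most two, the supremum is zero for every pair of items, and also with the two models exchanged. Equivalent parameters then have the same ranking. If the diameter is at least three, the construction gives a strict reversal whenever $|b|\neq|b'|$. ∎

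### D.2 Proof of Theorem 7

Since $\mathcal G$ is connected, the averaged probabilities and $|b|$ determine $s$. So it suffices to study $|b|$. Orient the edges, let $t_e$ be the score difference on edge $e$, and let $\ell_e=g_b(t_e)$ be the observed log-odds. For sufficiency, we may discard the null set on which the $|t_e|$ are not distinct and nonzero.

**A short cycle.** Orient a cycle of length $m\le4$ consistently. Any position effect $\beta$ compatible with the observations must solve $\Phi(\beta)=0$, where
$$
\Phi(\beta)=\sum_eq_\beta(\ell_e)=\int_0^\infty q_\beta'(y)\,n(y)\,dy,\qquad n(y)=\sum_e\operatorname{sign}(\ell_e)\mathbf 1\{y<|\ell_e|\},
$$
and the sums run over the cycle.

As $y$ decreases from infinity, $n(y)$ starts at zero and makes $m$ jumps of size one. Two sign changes would require five jumps. So there is $y_0\ge0$ such that $(y-y_0)n(y)$ does not change sign.

Suppose $b$ and $b'$ are both roots and $|b|\ne|b'|$. The ratio $r=q'_{b'}/q'_b$ is strictly monotone on $[0,\infty)$, and
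$$
0=\Phi(b')-r(y_0)\Phi(b)=\int_0^\infty\{r(y)-r(y_0)\}q_b'(y)n(y)\,dy.
$$
The integrand does not change sign and is nonzero on an interval, a contradiction.

**Two cycles.** Let $z^{(1)},z^{(2)}$ be the unit circulations on the fundamental cycles of two edges outside a spanning tree. By (9), equivalence requires
$$
\Psi_a(s,b,b'):=\sum_ez_e^{(a)}\phi(t_e)=0,\qquad a=1,2.
$$
Consider the open set on which $s$ is centered, the $|t_e|$ are distinct, and $|b'|\ne|b|$. We claim that $\nabla_s\Psi_1$ and $\nabla_s\Psi_2$ are linearly independent there.

Otherwise, for some nonzero linear combination $z$ of the two circulations, $(z_e\phi'(t_e))_e$ is also a circulation. The support of $z$ is a simple graph of minimum degree at least two, with at most one more edge than vertices. It therefore has a vertex of degree exactly two, with incident edges $e$ and $e'$. Conservation of both circulations at this vertex gives $\phi'(t_e)=\phi'(t_{e'})$. Hence $|t_e|=|t_{e'}|$, a contradiction.

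The zero set of $(\Psi_1,\Psi_2)$ is thus a manifold of dimension $N-1$. Its projection to the $N$-dimensional space of $(s,b)$ has measure zero.

**The remaining graphs.** On a tree, every $b'$ is compatible with the observations. Otherwise $\mathcal G$ has exactly one cycle, of length $m\ge5$, and $\beta$ is compatible exactly when $\Phi(\beta)=0$.

Take the log-odds around the cycle to be $(2,-1,-1,\epsilon,\dots,\epsilon)$. Then:

- $\Phi(0)=(m-3)\epsilon>0$.
- $\Phi(1)<0$ for small $\epsilon$, since strict concavity gives $q_1(2)<2q_1(1)$.
- $\Phi(\beta)=(m-4)\log\cosh\beta+O(1)\to\infty$ as $\beta\to\infty$.

These three properties persist on a neighborhood of the chosen log-odds. Throughout it, $\Phi$ has a root in $(0,1)$ and another in $(1,\infty)$. The parameters whose cycle log-odds lie in this neighborhood form an open set, which is nonempty because each root supplies such a parameter. At every point of this set, $|b|$ is not identified. ∎
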